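# Rényi Regularised Planning in Optimal Parallel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi regularised reinforcement learning rests on $\alpha$-soft Bellman operators that contract with modulus $\gamma$. The resulting algorithms take about $1/(1-\gamma)$ consecutive steps for every order $\alpha$. We show that for $\alpha<1$ the rate $\gamma$ can be replaced by $\alpha\gamma$ in every finite stochastic environment, at the cost of one policy evaluation per step. We then reduce this nonlinear evaluation to polylogarithmically many matrix products. Together these results compute the optimal values in parallel time $1/(1-\gamma\min\{\alpha,1\})$, up to logarithmic factors. We also prove that a planning problem of this horizon can simulate any Boolean circuit of nearly the same depth, so the exponent of our bound is optimal unless the NC hierarchy collapses. For fixed $\alpha$ and polynomially bounded data, planning is in NC if $\alpha<1$ and is P-hard if $\alpha>1$.

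## 1 Introduction

Long horizons are a basic obstacle in reinforcement learning (RL). A Bellman backup carries information across one transition, and each backup waits for the previous one. Extra processors make a backup faster, but value iteration still needs a number of backups proportional to $1/(1-\gamma)$. Exact planning in stochastic environments is P-complete (Papadimitriou & Tsitsiklis, 1987), which suggests that this delay is hard to avoid.

The paper *Rényi Regularised Reinforcement Learning* (Anonymous; henceforth RRRL) derives a family of objectives from Rényi variational inference. The order $\alpha=1$ gives KL-regularised RL. The main results of RRRL, its Theorems 1 and 3, say that the evaluation and optimality operators are $\gamma$-contractions. Neither guarantee depends on $\alpha$.

We strengthen both theorems and find that $\alpha$ matters a great deal. The relevant quantity is the *parallel horizon*

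$$\kappa:=\frac{1}{1-\gamma\min\{\alpha,1\}}.\tag{1}$$

For $\alpha<1$ it is at most $1/(1-\alpha)$, however close $\gamma$ is to one. At the order $\alpha=0.95$ used in RRRL, it never exceeds 20.

Table 1 summarises the consequences. Sec. 2 reviews the setting and earlier work. Sec. 3 gives two faster operators, and Sec. 4 combines them into an algorithm. Sec. 5 shows that its parallel time is essentially optimal.

| Task | Parallel time from RRRL | This paper | Hardness |
|---|---|---|---|
| Evaluation, $\alpha\ne1$ | $\tilde O(1/(1-\gamma))$ | $\tilde O(1)$ | |
| Control, $\alpha<1$ | $\tilde O(1/(1-\gamma))$ | $\tilde O(1/(1-\alpha\gamma))$ | exponent optimal |
| Control, $\alpha=1$ | $\tilde O(1/(1-\gamma))$ | unchanged | exponent optimal |
| Control, $\alpha>1$ | $\tilde O(1/(1-\gamma))$ | unchanged | exponent optimal; P-hard |

Table 1: **Parallel time for Rényi regularised planning.** The optimality statements assume that the NC hierarchy does not collapse.

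### Contributions

- An evaluation operator that reduces the error by a factor $13/16$ using logarithmically many matrix squarings (Theorem 1).
- A control operator with global rate $\alpha\gamma$ for $\alpha<1$ (Theorem 2).
- A deterministic, finite-precision planning algorithm with parallel time $\tilde O(\kappa)$ (Theorem 3).
- A matching hardness theorem covering all $\alpha$ and $\gamma$ (Theorem 4).

## 2 Preliminaries and Related Work

### 2.1 The Rényi regularised setting

Consider a finite Markov Decision Process (MDP) with states $\mathcal S$, actions $\mathcal A$, rewards $r$, dynamics $p$ and discount $\gamma\in(0,1)$. Fix a base policy $\pi_b>0$, an inverse temperature $\beta>0$ and an order $\alpha>0$. Put $\theta=\beta(1-\alpha)$. Norms are $\ell^\infty$ norms. Inequalities, minima and powers of vectors are taken entrywise.

Define

$$\rho_\theta(U|s,a)=\frac1\theta\log\sum_{s'}p(s'|s,a)e^{\theta U(s')},$$

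with $\rho_0$ the ordinary expectation. This is non-decreasing in $\theta$, and it is convex in $U$ for $\theta\ge0$. We split the optimal backup into two halves:

$$[\mathcal QU](s,a)=r(s,a)+\gamma\rho_\theta(U|s,a),\qquad[\mathcal VQ](s)=\frac1\beta\log\sum_a\pi_b(a|s)e^{\beta Q(s,a)}.$$

The optimality operator of RRRL is $\mathcal Q\mathcal V$. We work with $\mathcal T=\mathcal V\mathcal Q$. Their fixed points satisfy $Q^*=\mathcal QV^*$ and $V^*=\mathcal VQ^*$. For $\alpha\neq1$, the value $V^\pi$ of a policy is the fixed point of

$$[\mathcal B^\pi_\alpha U](s)=\frac1\theta\log\sum_a\pi(a|s)^\alpha\pi_b(a|s)^{1-\alpha}e^{\theta[\mathcal QU](s,a)}.\tag{2}$$

The Boltzmann policy of $U$ is $\pi_U=\pi_b\,e^{\beta(\mathcal QU-\mathcal TU)}$. In terms of the Rényi divergence, $\mathcal B^\pi_\alpha U=\mathcal TU-\beta^{-1}D_\alpha(\pi\|\pi_U)$. Hence $V^\pi\le V^*$.

Both $\mathcal T$ and $\mathcal B_\alpha^\pi$ are monotone, and adding a constant $b$ to the argument adds $\gamma b$ to the result. Iterating any such map $G$, with fixed point $U^\circ$, gives the comparison principle

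$$GU\le U+b\quad\Longrightarrow\quad U^\circ\le U+\frac b{1-\gamma}.\tag{3}$$

The same holds with both inequalities reversed.

### 2.2 Planning as parallel computation

We use uniform Boolean circuits of fan-in two. *Depth* is parallel time, and *size* is total work. Throughout, $N\ge|\mathcal S||\mathcal A|$ bounds the numerators and denominators of all input numbers, including $\alpha,\beta,\gamma$ and the accuracy $\varepsilon$. The notation $\tilde O$ hides a fixed power of $\log N$. The data are *polynomially bounded* if $N=(|\mathcal S||\mathcal A|)^{O(1)}$.

The class $\mathrm{NC}^c$ consists of problems with logspace-uniform circuits of polynomial size and depth $O(\log^cn)$, and $\mathrm{NC}=\bigcup_c\mathrm{NC}^c$. The hierarchy *collapses* if $\mathrm{NC}=\mathrm{NC}^c$ for some $c$. This is conjectured not to happen.

Papadimitriou & Tsitsiklis (1987) placed unregularised *deterministic* MDPs in NC using repeated matrix squaring. For unregularised stochastic MDPs, the interior point method of van den Brand et al. (2021) depends only logarithmically on the horizon, but uses $\tilde O(\sqrt{|\mathcal S|})$ consecutive iterations. Liu et al. (2026) give efficient parallel reductions for linear M-matrix and Perron–Frobenius problems. Discounting makes the fixed-point equation of (2) nonlinear even after exponentiation, so those results do not apply to it directly.

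### 2.3 Convergence rates and risk sensitivity

Soft policy iteration has global rate $\gamma$ and converges quadratically near the optimum (Cen et al., 2022). Nanda & Chen (2026) give a recent unified analysis of smoothed policy iteration. Without regularisation, the rate $\gamma$ is optimal for policy mirror descent (Johnson et al., 2023).

Dvijotham & Todorov (2011) and Ito & Kashima (2024) connect Rényi divergences with risk-sensitive control and linear Bellman equations. The closest idea to our control operator is that of Bhole et al. (2025), who recover classical objectives by iterating soft problems. Their soft problems become linear when the policy and transition temperatures agree. We know of no earlier global rate $\alpha\gamma$, or polylogarithmic depth bound, for discounted stochastic control with $0<\alpha<1$.

## 3 The Rényi Regularised Planning Problem

We begin with evaluation. Fix $\alpha\ne1$ and a policy $\pi$, and use the variable $x=\theta U$. Eq. (2) becomes

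$$[Fx](s)=\log\sum_aw(s,a)Z_x(s,a)^\gamma,$$

where $w=\pi^\alpha\pi_b^{1-\alpha}e^{\theta r}$ and $Z_x(s,a)=\sum_{s'}p(s'|s,a)e^{x(s')}$. The fixed point is $x^\pi=\theta V^\pi$. Call $x$ a *supersolution* if $Fx\le x$. Every constant that is at least $\|F0\|/(1-\gamma)$ is one.

For $\gamma\le1/2$, iterating $F$ already halves the error. So let $\gamma>1/2$, and let $J$ be the least integer with $\gamma^{2^J}\le1/2$. Then $J\le\lceil\log_2\frac1{1-\gamma}\rceil$. Given $x$, form the non-negative matrix

$$M(s,s')=e^{x(s')-x(s)}\sum_aw(s,a)Z_x(s,a)^{\gamma-1}p(s'|s,a)\tag{4}$$

and the maps

$$\Phi_j(z)=\big(M^{2^j}z\big)^{\gamma^{2^j}},\qquad 0\le j\le J.$$

The map $\Phi_j$ takes $2^j$ undiscounted steps and then applies all the discounting at once. We make one long jump, and repair it at successively shorter time scales:

$$z_J=\Phi_J(\mathbf 1),\qquad z_j=\min\{z_{j+1},\Phi_j(z_{j+1})\}\quad(j=J-1,\dots,0).\tag{5}$$

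The *doubling operator* is $\mathcal Dx:=x+\log z_0$. The rescaling in (4) is a form of potential shaping (Ng et al., 1999). Building a supersolution from a minimum of iterates is a standard device for monotone maps (see Gaubert & Gunawardena, 2004).

**Theorem 1** (Evaluation by doubling). *Let $\alpha\ne1$ and $\gamma>1/2$. If $x$ is a supersolution, then so is $\mathcal Dx$, and*

$$\|\mathcal Dx-x^\pi\|\le\tfrac{13}{16}\|x-x^\pi\|.$$

App. A.1 contains the proof.

We turn to control. For $\alpha\in(0,1)$, define the *mixed operator*

$$\mathcal MU:=\alpha\,\mathcal TU+(1-\alpha)V^{\pi_U}.\tag{6}$$

Interpolating between value and policy iteration is an old idea (Bertsekas & Ioffe, 1996). Here the weight is chosen to equal the Rényi order, which makes $\mathcal MU$ an exact soft maximum. The ratio $\theta/\beta=1-\alpha$ plays the part of an inverse condition number, as in relatively smooth optimisation (Lu et al., 2018).

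**Theorem 2** (Control at rate $\alpha\gamma$). *Let $\alpha\in(0,1)$. For any $U_0$, the iterates $U_k=\mathcal M^kU_0$ satisfy*

$$\|U_k-V^*\|\le\frac{(\alpha\gamma)^k}{1-\gamma}\|\mathcal TU_0-U_0\|,\tag{7}$$

*with equality if $U_0-V^*$ is constant. Their Boltzmann policies satisfy*

$$\|V^{\pi_{U_k}}-V^*\|\le\frac{2(\alpha\gamma)^{k+1}}{(1-\alpha)(1-\gamma)}\|\mathcal TU_0-U_0\|.\tag{8}$$

App. A.2 contains the proof. For value iteration, $\gamma$-contraction gives (7) with $\gamma^k$ in place of $(\alpha\gamma)^k$. The faster rate therefore comes with no loss in the prefactor and no assumption on the dynamics.

## 4 From Operators to Algorithms

For $\alpha<1$, start from $U=0$ and repeat the following steps $O(\kappa\log N)$ times:

1. Compute $\mathcal TU$ and the Boltzmann policy $\pi_U$.
2. Evaluate $\pi_U$ by applying $\mathcal D$ to a constant supersolution $O(\log N)$ times. If $\gamma\le1/2$, use $F$ in place of $\mathcal D$.
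3. Replace $U$ by the mixture (6).

For $\alpha\ge1$, use value iteration. The entries of $M^{2^j}$ can be extremely small, so we store their logarithms. Then $O(\log N)$ bits per number suffice.

**Theorem 3** (Parallel planning). *For all $\alpha,\beta>0$ and $\gamma\in(0,1)$, the functions $V^*$ and $Q^*$ can be computed to accuracy $\varepsilon$ in*

$$\text{depth }\ \tilde O(\kappa)\qquad\text{and size }\ \tilde O\big(\kappa\,|\mathcal S|^2(|\mathcal S|+|\mathcal A|)\big).$$

*For $\alpha\ne1$ and a policy given by its logits, with $-\infty$ allowed, $V^\pi$ can be computed within the same bounds with $\kappa$ replaced by $1$.*

App. A.3 contains the proof. For fixed $\alpha<1$, both depth and size depend only polylogarithmically on $1/(1-\gamma)$.

## 5 Hardness Results

One might hope to replace $\kappa$ by $\sqrt\kappa$ using momentum, or by $\log\kappa$ using further doubling. The next theorem shows that either improvement would speed up arbitrary computations. In this section $\beta=1$, the base policy is $\pi_b=1/|\mathcal A|$, and rewards lie in $\{0,-1\}$.

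**Theorem 4** (Planning simulates circuits). *There is an absolute constant $C$ with the following property. Given a Boolean circuit of size $n$ and depth $d$, together with its input, one can construct an MDP with a state $s_0$ and with*

$$|\mathcal S||\mathcal A|\le n^{O(1+\log d/\log\log n)}$$

*such that, for every $\alpha>0$ and $\gamma\in(0,1)$ with $\kappa\ge Cd\log^3n$,*

$$V^*(s_0)\ge-\kappa/16\ \text{ if the output is }1,\qquad V^*(s_0)\le-\kappa/3\ \text{ if the output is }0.$$

*The construction has depth $\log^{O(1)}n$ and size polynomial in $n|\mathcal S||\mathcal A|$.*

App. A.4 contains the proof. The MDP encodes a known interactive proof: the sum-check protocol of Lund et al. (1992), applied layer by layer as in Fortnow & Lund (1993) and Goldwasser et al. (2015). What we add is that the protocol survives Rényi regularisation once $\kappa$ exceeds a constant times the total length of the prover's messages.

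**Corollary 1** (Optimality and the threshold at $\alpha=1$).

*(a) Let $\delta\in(0,1)$. Unless the NC hierarchy collapses, $V^*$ cannot be computed to accuracy $1$ in size $N^{O(1)}$ and depth $\tilde O(\kappa^{1-\delta})$. This holds for each fixed rational $\alpha\ge1$. It also holds for the class of instances with $\alpha\le\gamma<1$.*

*(b) Fix a rational $\alpha$ and consider polynomially bounded data. If $\alpha<1$, approximating $V^*$ is in NC. If $\alpha=1$, it is not in NC unless $\mathrm P\subseteq\mathrm{DSPACE}(\log^{O(1)}n)$. If $\alpha>1$, it is P-hard under logspace reductions.*

App. A.5 contains the proof.

## 6 Discussion

For $\alpha<1$, the backup is a soft maximum over next states as well as over actions. When the two temperatures are comparable, matrix products can carry information across many transitions at once. As $\alpha$ approaches one the temperatures separate, and the environment becomes able to simulate deeper circuits.

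Since evaluation has polylogarithmic depth, Corollary 1(a) also limits policy iteration schemes. Under its hypothesis, $\tilde O(\kappa^{1-\delta})$ rounds of polynomially many evaluations cannot suffice, provided the processing between rounds has polynomial size and polylogarithmic depth.

Our lower bounds are conditional, and they match the upper bound only up to logarithmic factors. They do not exclude algorithms whose depth grows polynomially with $|\mathcal S|$. Our algorithm needs a known tabular model, and its work is cubic in $|\mathcal S|$. We have not studied the mixed operator under function approximation.

### Conclusion

The $\gamma$-contraction theorems of RRRL can be improved to a discount-free rate for evaluation, and to the rate $\alpha\gamma$ for control with $\alpha<1$. The parallel time of planning is governed by $1/(1-\gamma\min\{\alpha,1\})$.

## A Proofs of Theoretical Results

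### A.1 Proof of the doubling theorem

We use Jensen's inequality in the following form. If $\mu_i\ge0$, $\sum_i\mu_i\le1$, $y_i\ge0$ and $0<g\le1$, then

$$\sum_i\mu_iy_i^g\le\Big(\sum_i\mu_iy_i\Big)^g.\tag{9}$$

To see this, place the missing mass at $y=0$.

Let $x$ be a supersolution, and put $R=\|x-x^\pi\|$. By (3), $x^\pi\le x$, so $z^*:=e^{x^\pi-x}$ has entries in $[e^{-R},1]$. For $z>0$ define

$$\Phi(z)=\exp\big(F(x+\log z)-x\big).$$

This map is monotone, fixes $z^*$, and satisfies $\Phi(e^bz)=e^{\gamma b}\Phi(z)$ for constants $b$. Explicitly,

$$\Phi(z)(s)=\sum_a\mu(a|s)\Big(\sum_{s'}\tilde p(s'|s,a)z(s')\Big)^\gamma,$$

where

$$\mu(a|s)=e^{-x(s)}w(s,a)Z_x(s,a)^\gamma,\qquad\tilde p(s'|s,a)=\frac{p(s'|s,a)e^{x(s')}}{Z_x(s,a)}.$$

Here $\tilde p$ is a probability kernel, and $\sum_a\mu(a|s)=e^{[Fx](s)-x(s)}\in(0,1]$. Also $M(s,s')=\sum_a\mu(a|s)\tilde p(s'|s,a)$. Thus every power of $M$ has row sums in $(0,1]$. Using $y\le y^\gamma$ on $[0,1]$ and (9), we get

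$$Mz\le\Phi(z)\le(Mz)^\gamma=\Phi_0(z)\qquad\text{for }0<z\le\mathbf 1.\tag{10}$$

**The output is a supersolution.** Apply (9) to the rows of $M^{2^j}$ with exponent $\gamma^{2^j}$. This gives

$$\Phi_j(\Phi_j(z))\le\Phi_{j+1}(z).\tag{11}$$

We show by downward induction that $\Phi_j(z_j)\le z_j$. Since $z_J\le\mathbf 1$, we have $\Phi_J(z_J)\le\Phi_J(\mathbf 1)=z_J$. For $j<J$, monotonicity, (11) and the inductive hypothesis give

$$\Phi_j(z_j)\le\min\{\Phi_j(z_{j+1}),\,\Phi_j(\Phi_j(z_{j+1}))\}\le\min\{\Phi_j(z_{j+1}),\,z_{j+1}\}=z_j.$$

By (10), $\Phi(z_0)\le\Phi_0(z_0)\le z_0$. This says that $F(\mathcal Dx)\le\mathcal Dx$. In particular, $\mathcal Dx\ge x^\pi$.

**The error shrinks.** Put $K=2^J$ and $g=\gamma^K$. Minimality of $J$ gives $g\in(1/4,1/2]$. The iterates $\Phi^t(\mathbf 1)$ stay below $\mathbf 1$, so the first inequality in (10) applies at each step. Since $\mathbf 1\le e^Rz^*$,

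$$M^K\mathbf 1\le\Phi^K(\mathbf 1)\le\Phi^K(e^Rz^*)=e^{gR}z^*.$$

Therefore $z_0\le z_J\le(e^{gR}z^*)^g$, and

$$0\le\mathcal Dx-x^\pi=\log\frac{z_0}{z^*}\le g^2R-(1-g)\log z^*\le(1-g+g^2)R\le\tfrac{13}{16}R.\qquad\square$$

### A.2 Proof of the rate $\alpha\gamma$

We track one side of the error and one side of the Bellman residual. Put

$$a(U)=\max_s(U-V^*)(s),\qquad b(U)=\max_s(\mathcal TU-U)(s),$$

$$\mathcal E(U)=\max\Big\{a(U),\frac{b(U)}{1-\gamma}\Big\}.$$

The two directions of (3) give

$$\|U-V^*\|\le\mathcal E(U)\le\frac{\|\mathcal TU-U\|}{1-\gamma}.\tag{12}$$

**Lemma 1.** *For $\alpha\in(0,1)$ and every $U$, we have $\mathcal E(\mathcal MU)\le\alpha\gamma\,\mathcal E(U)$.*

*Proof.* Write $\pi=\pi_U$ and $U^+=\mathcal MU$. Since $V^\pi\le V^*$ and $U\le V^*+a(U)$,

$$U^+-V^*\le\alpha(\mathcal TU-V^*)\le\alpha\gamma\,a(U).\tag{13}$$

Next, substitute $\pi=\pi_be^{\beta(\mathcal QU-\mathcal TU)}$ into $V^\pi=\mathcal B_\alpha^\pi V^\pi$. At each state,

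$$e^{\beta(1-\alpha)V^\pi}=e^{-\alpha\beta\mathcal TU}\sum_a\pi_b\,e^{\beta(\alpha\mathcal QU+(1-\alpha)\mathcal QV^\pi)}.$$

Taking logarithms gives the identity

$$U^+=\mathcal V\big(\alpha\,\mathcal QU+(1-\alpha)\,\mathcal QV^\pi\big).\tag{14}$$

Since $\theta>0$, the map $\mathcal Q$ is convex. Together with $\mathcal TU\le U+b(U)$, this yields

$$\mathcal QU^+\le\alpha\,\mathcal Q\mathcal TU+(1-\alpha)\mathcal QV^\pi\le\alpha\,\mathcal QU+(1-\alpha)\mathcal QV^\pi+\alpha\gamma\,b(U).$$

The map $\mathcal V$ is monotone and commutes with adding constants. Applying it and using (14), we get $\mathcal TU^+\le U^++\alpha\gamma\,b(U)$. So $b(U^+)\le\alpha\gamma\,b(U)$, and (13) completes the proof. $\square$

Lemma 1 and (12) give (7). If $U=V^*+c$ for a constant $c$, then $\pi_U=\pi_{V^*}$ has value $V^*$. Hence $\mathcal MU=V^*+\alpha\gamma c$, while $\|\mathcal TU-U\|=(1-\gamma)|c|$. This proves the equality case.

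Finally, rearranging (6) and using Lemma 1, (12) and (13) gives

$$0\le(1-\alpha)(V^*-V^{\pi_U})=(V^*-\mathcal MU)+\alpha(\mathcal TU-V^*)\le2\alpha\gamma\,\mathcal E(U).$$

Taking $U=U_k$ proves (8). $\square$

### A.3 Proof of the parallel planning theorem

We store values, and logarithms of non-negative quantities, in fixed point with $O(\log N)$ bits. A flag represents $\log0$. A log-sum-exp of $m\le N$ numbers can be computed to any accuracy $N^{-O(1)}$ in depth $\tilde O(1)$ and size $\tilde O(m)$. To do so, subtract the maximum, exponentiate, sum along a binary tree, take the logarithm and add back the maximum. Our input convention gives $1-\gamma\ge1/N$, and $|\theta|\ge N^{-2}$ when $\alpha\neq1$.

**Evaluation.** If $\gamma\le1/2$, then $O(\log N)$ rounded applications of $F$ suffice. Otherwise, start from a constant supersolution of magnitude $N^{O(1)}$.

Suppose the stored vector $x$ is a supersolution of magnitude $N^{O(1)}$. In logarithmic form, (4), the $J$ squarings and (5) make up $O(\log N)$ layers. The operations are sums and differences of boundedly many terms, multiplications by numbers in $[0,1]$, minima and log-sum-exps. Each layer is $O(1)$-Lipschitz in $\ell^\infty$. Hence all finite intermediate values have magnitude $N^{O(1)}$, and rounding errors grow by a factor of at most $N^{O(1)}$.

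For any chosen $\eta=N^{-O(1)}$, we can therefore compute $\tilde x$ with $\|\tilde x-\mathcal Dx\|\le\eta$. This takes depth $\tilde O(1)$ and size $\tilde O(|\mathcal S|^2|\mathcal A|+|\mathcal S|^3)$.

Theorem 1 gives $F\tilde x\le\tilde x+2\eta$. Add to $\tilde x$ a representable constant between $2\eta/(1-\gamma)$ and $3\eta/(1-\gamma)$. The result $x'$ is an exact supersolution, and

$$\|x'-x^\pi\|\le\tfrac{13}{16}\|x-x^\pi\|+\frac{4\eta}{1-\gamma}.$$

The iterates thus stay polynomially bounded. For small enough $\eta=N^{-O(1)}$, they reach error $|\theta|\varepsilon/2$ in $O(\log N)$ rounds. Dividing by $\theta$ gives $V^\pi$ to accuracy $\varepsilon$.

**Control.** If $\alpha\ge1$, then $\kappa=1/(1-\gamma)$, and $O(\kappa\log N)$ rounded applications of $\mathcal T$ suffice.

Let $\alpha<1$, and suppose $\|U\|\le N^{O(1)}$. The logits of $\pi_U$ have magnitude $N^{O(1)}$. Rounding them by $\zeta$ changes $F$ by at most $2\alpha\zeta$, and so changes the policy's value by at most $2\alpha\zeta/(|\theta|(1-\gamma))$. The evaluation procedure therefore computes $\mathcal MU$ to any accuracy $\eta=N^{-O(1)}$.

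Since $\mathcal E(U+e)\le\mathcal E(U)+2\|e\|/(1-\gamma)$, Lemma 1 shows that the computed iterates satisfy

$$\mathcal E(U_k)\le(\alpha\gamma)^k\mathcal E(0)+\frac{2\kappa\eta}{1-\gamma}.$$

By (12), they stay polynomially bounded. For small enough $\eta$, they reach error $\varepsilon/2$ after $O(\kappa\log N)$ steps. One application of $\mathcal Q$ then gives $Q^*$. $\square$

### A.4 Proof of the simulation theorem

We first show how acceptance probabilities control Rényi values. Call an MDP a *test* if it has absorbing states $\mathsf{acc}$ and $\mathsf{rej}$, with reward $-1$ at $\mathsf{rej}$ and reward $0$ elsewhere. Define

$$u_0=\mathbf 1_{\{\mathsf{rej}\}},\qquad u_{j+1}(s)=\min_a\sum_{s'}p(s'|s,a)u_j(s').$$

Thus $u_j(s)$ is the least possible probability of rejection within $j$ steps.

**Lemma 2.** *Consider a test with $\beta=1$ and $\pi_b=1/|\mathcal A|$.*

*(a) If some strategy surely reaches $\mathsf{acc}$ from $s$ within $j$ steps, then $V^*(s)\ge-j\log|\mathcal A|$.*

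*(b) With $c_0=1-e^{-1}$, we have $V^*(s)\le\gamma^j\kappa\log(1-c_0u_j(s))$ for all $s$ and $j$.*

*Proof.* We have $V^*\le0$, $V^*(\mathsf{acc})=0$ and $V^*(\mathsf{rej})=-1/(1-\gamma)\le-\kappa$. Also,

$$\max_aQ^*(s,a)-\log|\mathcal A|\le V^*(s)\le\max_aQ^*(s,a).$$

Part (a) follows by induction on $j$, since $\rho_\theta$ is at least the smallest value of a possible successor.

The case $j=0$ of (b) follows from the values above. By (1), $\theta=1-\alpha\le1/\kappa$, so $\rho_\theta\le\rho_{1/\kappa}$. Using $r\le0$, the inductive hypothesis and (9),

$$\begin{aligned}V^*(s)&\le\max_a\ \gamma\kappa\log\sum_{s'}p(s'|s,a)\big(1-c_0u_j(s')\big)^{\gamma^j}\\&\le\gamma^{j+1}\kappa\log\big(1-c_0u_{j+1}(s)\big).\qquad\square\end{aligned}$$

**Encoding the circuit.** Assume that $n$ is large, that it counts the inputs, and that $1\le d\le n$. At a constant-factor cost in $n$ and $d$, all gates are NAND gates. Hold each input in a pair of gates that negate each other, initialised to the input bit and its complement. Initialise the other gates to zero, and update all gates simultaneously:

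$$v_t(i)=1-v_{t-1}(f_1(i))\,v_{t-1}(f_2(i)).$$

Here $f_1(i)$ and $f_2(i)$ are the gates feeding gate $i$. The circuit's output is $v_d(i_0)$, where $i_0$ is the output gate.

Set

$$h=\lceil\sqrt{\log n}\rceil,\qquad k=\lceil\log n/\log h\rceil,\qquad\ell=d(3k+2),$$

and choose a prime $q\in[4h\ell,8h\ell]$. Let $I=\{0,\dots,h-1\}\subset\mathbb F_q$. Index the gates by $I^k$, adding dummy gates if necessary.

For $i\in I^k$, let $L_i$ be the polynomial on $\mathbb F_q^k$ of degree less than $h$ in each variable whose restriction to $I^k$ is the indicator of $i$. Put

$$\hat v_t(x)=\sum_iL_i(x)v_t(i),\qquad W(x,y,z)=\sum_iL_i(x)L_{f_1(i)}(y)L_{f_2(i)}(z).$$

Write $\omega=(y,z)\in\mathbb F_q^{2k}$. For $1\le t\le d$ and $0\le j\le2k$, define

$$P_{t,j}(x,\omega_1,\dots,\omega_j)=\sum_{\omega_{j+1},\dots,\omega_{2k}\in I}W(x,y,z)\big(1-\hat v_{t-1}(y)\hat v_{t-1}(z)\big).$$

Then $P_{t,0}=\hat v_t$, and $P_{t,j}$ has degree less than $2h$ in $\omega_j$.

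**The MDP.** Every state other than $\mathsf{acc}$ and $\mathsf{rej}$ records a claim, which may be true or false. There are two kinds.

- A *sum state* $(t,j,x,\omega_1,\dots,\omega_j,c)$, with $1\le t\le d$ and $0\le j\le2k$, claims that $P_{t,j}(x,\omega_1,\dots,\omega_j)=c$.
- A *merge state* $(t,j,y,z,c_1,c_2)$, with $0\le t<d$ and $0\le j\le k$, claims that $\hat v_t(y)=c_1$ and $\hat v_t(z)=c_2$. Here $y$ and $z$ agree in their first $j$ coordinates.

The state $s_0$ is the sum state claiming $P_{d,0}(i_0)=1$. An action is a pair $(\phi_1,\phi_2)$ of univariate polynomials over $\mathbb F_q$ of degree less than $2h$. In the rules below, a failed check leads to $\mathsf{rej}$, and $\xi$ is uniform in $\mathbb F_q$.

1. *Sum state, $j<2k$.* Check that $\sum_{b\in I}\phi_1(b)=c$. Set $\omega_{j+1}=\xi$ and $c=\phi_1(\xi)$, and increase $j$.
2. *Sum state, $j=2k$.* Let $c_1=\phi_1(0)$ and $c_2=\phi_2(0)$. Check that $W(x,y,z)(1-c_1c_2)=c$. Move to the merge state $(t-1,0,y,z,c_1,c_2)$.
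3. *Merge state, $j<k$.* Check that $\phi_1(y_{j+1})=c_1$ and $\phi_2(z_{j+1})=c_2$. Set $y_{j+1}=z_{j+1}=\xi$, $c_1=\phi_1(\xi)$ and $c_2=\phi_2(\xi)$, and increase $j$.
4. *Merge state, $j=k$.* Here $y=z$. Check that $c_1=c_2$. If $t\ge1$, move to the sum state claiming $P_{t,0}(y)=c_1$. If $t=0$, check that $\hat v_0(y)=c_1$ and move to $\mathsf{acc}$.

Every trajectory from $s_0$ is absorbed within $\ell$ steps.

**True claims.** At a true state, some action passes the checks and surely leads to a true state or to $\mathsf{acc}$. In rules 1 and 3, play the actual restrictions of $P_{t,j+1}$ or $\hat v_t$ to the coordinate being sampled. In rule 2, play the constants $\hat v_{t-1}(y)$ and $\hat v_{t-1}(z)$. In rule 4, any action works. If the output is $1$, then $s_0$ is true, and Lemma 2(a) gives

$$V^*(s_0)\ge-\ell\log|\mathcal A|.$$

**False claims.** Consider a false state and an action that passes the checks. In rules 2 and 4 the next state is false, and in particular it is not $\mathsf{acc}$. In rules 1 and 3, one of the polynomials used differs from the actual restriction. The two agree at fewer than $2h$ points, so the next state is false with probability at least $1-2h/q$.

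If the output is $0$, then $s_0$ is false, and a union bound gives $u_\ell(s_0)\ge1-2h\ell/q\ge1/2$. Lemma 2(b) yields

$$V^*(s_0)\le\gamma^\ell\kappa\log\frac{1+e^{-1}}2\le-0.37\,\gamma^\ell\kappa.$$

**Parameters.** Since $|\mathcal A|=q^{4h}$, we have $\ell\log|\mathcal A|=O(dkh\log q)=O(d\log^3n)$. Choose $C$ so that the hypothesis implies $\kappa\ge16\,\ell\log|\mathcal A|$. Then

$$\gamma^\ell\ge1-\ell(1-\gamma)\ge1-\ell/\kappa\ge15/16,$$

and both value bounds follow.

There are at most $2+\ell q^{3k+2}$ states. Moreover, $h+k=O(\log n/\log\log n)$ and $\log q=O(\log d+\log\log n)$. This gives the stated bound on $|\mathcal S||\mathcal A|$.

The transition rules evaluate only $W$, $\hat v_0$ and the polynomials in the action. They never evaluate $\hat v_t$ for $t\ge1$. Each such evaluation is a sum of $n^{O(1)}$ products of polylogarithmically many field elements. All entries of the transition table can therefore be computed in parallel, in depth $\log^{O(1)}n$. $\square$

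### A.5 Proof of the corollary

**(a)** Take a language in $\mathrm{NC}^c$, so that $d=O(\log^cn)$. The MDP of Theorem 4 then has polynomial size. Let $K=\lceil2Cd\log^3n\rceil$ and $\gamma=1-1/K$. Use the given $\alpha\ge1$, or take $\alpha=\gamma$ for the second class of instances. In both cases $K/2\le\kappa\le K$. The gap in Theorem 4 exceeds $2$, so accuracy $1$ determines the output.

The supposed algorithm would decide the language in polynomial size and depth

$$O\big(\log^{(1-\delta)(c+3)+C'}n\big),$$

where $C'$ does not depend on $c$. For all sufficiently large $c$, this exponent is at most $c-1$. Then $\mathrm{NC}^c\subseteq\mathrm{NC}^{c-1}$ for all such $c$, and the hierarchy collapses.

**(b)** For fixed $\alpha<1$, apply Theorem 3 with $\kappa\le1/(1-\alpha)$.

For $\alpha=1$, apply Theorem 4 to an arbitrary circuit, with $d\le n$ and $\gamma$ as in (a). The MDP has size $2^{O(\log^2n)}$. An NC algorithm for planning would thus give every language in P circuits of polylogarithmic depth, constructible in polylogarithmic space. Depth-first evaluation of these circuits uses polylogarithmic space (Borodin, 1977).

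For $\alpha>1$, we reduce from evaluating monotone circuits of fan-in two, which is P-complete under logspace reductions (Goldschlager, 1977). Given such a circuit with $n$ gates, form a test with one state per gate and two actions.

- Identify true inputs with $\mathsf{acc}$ and false inputs with $\mathsf{rej}$.
- At an OR gate, the action selects one of the two gates feeding it.
- At an AND gate, one of the two is selected uniformly at random.

Put $H=\lceil8n\alpha/(\alpha-1)\rceil$ and $\gamma=1-1/H$. By Lemma 2(a), a true gate has value at least $-n\log2\ge-H/8$.

At a false OR gate, both successors are false. At a false AND gate, at least one is false. Since $\theta<0$, the quantity $\rho_\theta$ at an AND gate exceeds the smaller successor value by at most $(\log2)/(\alpha-1)$. By induction, a false gate of height at most $j\le n$ has value at most

$$-\gamma^jH+\frac{j\log2}{\alpha-1}\le-\frac{7H}8+\frac H8=-\frac{3H}4.$$

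Since $H\ge8$, accuracy $1$ at the output gate distinguishes the two cases. The construction uses logarithmic space, and its data are polynomially bounded. $\square$
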